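\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sE}{\mathsf{E}\,}

\begin{document}

\title{How far monotonicity fails in rollback synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the continuous time rollback model of Manita and Simonot, with $N$ processors and unrestricted rates. Their comparison theorem, by which additional messages can only delay the processors, fails for a cascade of three processors. For strongly connected networks we find, to within an additive $1$, the largest factor by which additional messages can increase the speed: it lies between $N-1$ and $N$. In the same class, doubling the rate of every processor can slow the network by a factor $N/2-O(\log N)$, and never by more than $N/2$. The proofs use a Lyapunov function built from the contact process and an explicit construction with widely separated rates.
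\end{abstract}

\section{Introduction}

In an optimistic parallel simulation, such as Time Warp~\cite{J}, processors do not wait for each other. A processor that receives a message stamped earlier than its own local time returns to that stamp. It must then withdraw the messages it sent from the discarded states, and their recipients may have to return as well. We call these further returns \emph{secondary rollbacks}. Since a message can only move processors backwards, one expects a network to slow down when messages become more frequent, and to speed up when its processors become faster.

Two lines of earlier work concern us. The first computes or bounds the speed of probabilistic models. Mitra and Mitrani~\cite{MM} treated two processors. Felderman and Kleinrock~\cite{FK} bounded the speed of many processors with a uniform topology by following only the smallest local time, an idea that we also use. Manita and Simonot~\cite{MS} formulated a model with arbitrary rates and topology. They studied the cascade $1\to2\to\cdots\to N$, obtained its speeds for $N\le3$, and conjectured them for all $N$. One of their two tools is Theorem~1 of~\cite{MS}, which asserts that the local times in a cascade decrease stochastically as the message rates increase.

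The second line deals with bad cases. Lipton and Mizell~\cite{LM} compared Time Warp with conservative simulation in the worst case. Lubachevsky, Weiss and Shwartz~\cite{LWS} described ways in which rollbacks amplify each other. It is also known in practice that restraining the processors may help~\cite{F}. In the model of~\cite{MS}, however, messages and rollbacks take no time, so overhead cannot account for such an effect. The question that we ask has classical counterparts in Graham's bounds on scheduling anomalies~\cite{Gr} and Roughgarden's bounds on Braess's paradox~\cite{R}. We know of no earlier answer for rollback synchronization.

Our aim is to find how much of the comparison theorem is true. As stated, it holds for two processors and fails for three. What remains, for every strongly connected network, is monotonicity of the speed up to a factor $N$. Our main result is that this factor is almost attained. Raising one message rate can multiply the speed by a factor arbitrarily close to $N-1$. Slowing one processor can multiply it by a factor arbitrarily close to $N-2$, and doubling all message rates can multiply it by $N-O(\log N)$. These examples are cascades with three extra links, and their rates are widely separated. A modification gives a factor arbitrarily close to $N/2-1$ for an even number $N\ge6$ of identical processors.

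Section~\ref{s:model} describes the model, and Section~\ref{s:mon} treats two and three processors. In Section~\ref{s:N} we state the main theorems and prove the upper bound. The examples are constructed in Section~\ref{s:constr} and adapted to identical processors in Section~\ref{s:ident}. Section~\ref{s:concl} contains consequences and open questions. The existence of the speed is proved in the Appendix.

\section{Description of the model}\label{s:model}

\subsection{General model}

A \emph{network} $(\lambda,\beta)$ consists of processors $1,\ldots,N$ with rates $\lambda_i>0$, and of message rates $\beta_{ij}\ge0$, $i\ne j$. There is a \emph{link} $i\to j$ if $\beta_{ij}>0$. The network is a \emph{cascade} if its links are $i\to i+1$, $i<N$.

A state consists of local times $x=(x_1,\ldots,x_N)\in\mathbf Z^N$ and a finite list of \emph{live} messages. A live message $(i,j,y)$ has a sender $i$, a recipient $j$ and a stamp $y\le x_i$. Unless we say otherwise, $x(0)=0$ and the list is initially empty. The following events occur according to independent Poisson flows.

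\begin{enumerate}
\item At rate $\lambda_i$ processor $i$ \emph{ticks}: $x_i$ increases by $1$. We write $\Pi_i(t)$ for the number of its ticks in $[0,t]$.
\item At rate $\beta_{ij}$ the message $(i,j,x_i)$ is added to the list, and $x_j$ is replaced by $x_j\wedge x_i$ (the \emph{primary} rollback). Then, as long as the list contains a message $(l,q,y)$ with $y>x_l$, this message is deleted and $x_q$ is replaced by $x_q\wedge y$ (a \emph{secondary} rollback).
\end{enumerate}

Local times only decrease during the deletions, so the outcome does not depend on their order. These are the rules of \cite[Section~2]{MS}, with each message eliminated at most once. Indeed, the live messages of $l$ with stamps above $y$ are exactly those live messages that it sent after its last step from $y$ to $y+1$. Section~3 of~\cite{MS} also gives transition probabilities in terms of $x$ alone, which amounts to drawing the message history afresh at every rollback. We keep the actual history, and make no claim about that chain.

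\subsection{The lowest level and the speed}

Put $G=\min_i x_i$ and $A_m=\{i:x_i\le m\}$. The \emph{contact process} of the network is the set-valued process in which $i$ leaves the set when it ticks, and $j$ joins the set when a member sends it a message~\cite{H}.

\begin{lemma}\label{l:basic}
A message with stamp $y$ causes the deletion only of messages with stamps at least $y+1$. Consequently $G$ never decreases, and a live message with stamp at most $G$ is never deleted. While $G=m$, the set $A_m$ evolves as the contact process.
\end{lemma}

\begin{proof}
The stamp of a deleted message exceeds the level to which its sender has just been rolled back. By induction along the deletions, that level is at least $y$. In particular, no secondary rollback reaches the level $G$. The other statements follow.
\end{proof}

A network is \emph{strongly connected} if every processor can be reached from every other along links. In that case all the ratios $x_j(t)/t$ converge to one constant $v(\lambda,\beta)$, the \emph{speed} (Lemma~\ref{l:speed} in the Appendix). A change of the time unit gives
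\begin{equation}\label{e:scale}
v(c\lambda,c\beta)=c\,v(\lambda,\beta),\qquad c>0 .
\end{equation}

\section{Stochastic monotonicity: cases $N=2$ and $N=3$}\label{s:mon}

Let $N=2$. A deleted message is addressed to the processor that caused the rollback, and by Lemma~\ref{l:basic} it does not move that processor. Thus every event acts on $x$ as an order-preserving map. Thinning the Poisson flows shows that $x(t)$ increases stochastically with $\lambda$ and decreases with $\beta$.

For $N=3$ this argument breaks down. An early rollback may prevent a message whose deletion would do more harm later.

\begin{theorem}\label{t:three}
There are two cascades of three processors, differing only in that $\beta'_{12}>\beta_{12}$, and a number $\Lambda$ such that
\[
\sP\{x'_3(2)\ge\Lambda\}>\sP\{x_3(2)\ge\Lambda\}.
\]
Hence Theorem~1 of~\cite{MS} does not hold for the model defined above.
\end{theorem}

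\begin{proof}
Take $\lambda_1=\lambda_2=\beta_{23}=1$ and $\lambda_3=\Lambda$. Let $s$ be the last moment in $[0,2]$ at which a message $2\to3$ is sent or deleted, with $s=0$ if there is none. It is independent of $\Pi_3$ and has no atom at $1$. We have $0\le x_3(s)\le\Pi_2(2)$, and processor $3$ is not rolled back in $(s,2]$. So $x_3(2)/\Lambda\to2-s$ in probability as $\Lambda\to\infty$, and
\[
\sP\{x_3(2)\ge\Lambda\}\longrightarrow\sP\{s\le1\}=e^{-1}\bigl(1-d(\beta_{12})\bigr).
\]
Here $d(\beta_{12})$ is the probability that some message $2\to3$ sent in $[0,1]$ is deleted in $(1,2]$.

Clearly $d(1)>0$. As $\beta_{12}\to\infty$, with probability tending to one every message $2\to3$ in $[0,1]$ is separated from all earlier ticks of $2$ by a message $1\to2$. Its stamp is then at most $x_1$. Such a message is never deleted, because processor $2$ is rolled back only to $x_1$, which does not decrease. Thus $d(\beta_{12})\to0$. Take $\beta_{12}=1$, then $\beta_{12}'$ large, and then $\Lambda$ large.
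\end{proof}

This example does not contradict the formulas for the speeds in~\cite{MS}. The one application of the comparison theorem that is written out there needs only $x_3\le\Pi_3$, which always holds.

\section{Case of arbitrary $N$}\label{s:N}

\subsection{Main results}

Let $h(A)$ be the mean extinction time of the contact process started from $A$, and put $T=h(\{1,\ldots,N\})$. Inequalities between vectors of rates are understood coordinatewise.

\begin{theorem}\label{t:upper}
For every network and every $t\ge0$,
\begin{equation}\label{e:sand}
\frac tT-1\le\sE G(t)\le\frac{Nt}T .
\end{equation}
If $\lambda'\le\lambda$ and $\beta'\ge\beta$, then $\sE G'(t)\le N(\sE G(t)+1)$. If, in addition, both networks are strongly connected, then
\[
v(\lambda',\beta')\le N\,v(\lambda,\beta).
\]
\end{theorem}

\begin{theorem}\label{t:lower}
Each of the following occurs among strongly connected networks of $N$ processors.
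\begin{enumerate}
\item For $N\ge3$ and any $r<N-1$: $\;v(\lambda,\beta')>r\,v(\lambda,\beta)$, where $\beta'$ is obtained from $\beta$ by increasing one rate.
\item For $N\ge4$ and any $r<N-2$: $\;v(\lambda',\beta)>r\,v(\lambda,\beta)$, where $\lambda'$ is obtained from $\lambda$ by decreasing one rate.
\item For any $1<c\le N$: $\;v(\lambda,c\beta)\ge(N-60\log_cN)\,v(\lambda,\beta)$.
\end{enumerate}
\end{theorem}

\begin{cor}[Faster processors]\label{c:faster}
Every strongly connected network satisfies $v(\lambda,\beta)\le\frac N2\,v(2\lambda,\beta)$. For every $N\ge2$ there is one with
\[
v(\lambda,\beta)\ge\Bigl(\frac N2-30\log_2N\Bigr)v(2\lambda,\beta).
\]
\end{cor}

The corollary follows from the two theorems, since $v(2\lambda,\beta)=2v(\lambda,\beta/2)$ by~\eqref{e:scale}. We prove Theorem~\ref{t:upper} now. The proof of Theorem~\ref{t:lower} occupies Section~\ref{s:constr}.

\subsection{Lyapunov functions and proof of Theorem~\ref{t:upper}}

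Ticks and messages act on the contact process by maps that preserve inclusion. Hence $h(A)$ increases with $A$, and $T$ decreases with $\lambda$ and increases with $\beta$. So it is enough to prove~\eqref{e:sand}. We have $h(\varnothing)=0$ and, for $A\neq\varnothing$,
\begin{equation}\label{e:h}
\sum_{i\in A}\lambda_i\bigl(h(A)-h(A\setminus i)\bigr)-\sum_{i\in A,\ j\notin A}\beta_{ij}\bigl(h(A\cup j)-h(A)\bigr)=1 .
\end{equation}

For the lower bound consider $\Psi=T(G+1)-h(A_G)$. By Lemma~\ref{l:basic} and~\eqref{e:h}, its drift would equal $1$ if $\Psi$ jumped to $T(m+1)$ when the last processor left the lowest level $m$. In fact it jumps to $T(m+2)-h(A_{m+1})\ge T(m+1)$. Since $\Psi(0)=0$, we obtain
\[
t\le\sE\Psi(t)\le T\,(\sE G(t)+1).
\]

For the upper bound we take all levels into account:
\[
V(x)=\sum_{m\ge0}\bigl(T-h(A_m)\bigr).
\]
Up to signs, this is the Lov\'asz extension of $h$~\cite{Lo}. The sum has finitely many nonzero terms, and $V$ is nondecreasing in $x$. Also $V(0)=0$ and $V\ge TG$. A tick of $i$ removes $i$ from $A_{x_i}$ and changes no other set. A primary rollback along $i\to j$ adds $j$ to every $A_m$ containing $i$. Secondary rollbacks can only lower $V$ further. So the drift of $V$ is at most
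\[
\sum_{m\ge0}\Biggl[\ \sum_{i:\,x_i=m}\lambda_i\bigl(h(A_m)-h(A_m\setminus i)\bigr)-\sum_{i\in A_m,\ j\notin A_m}\beta_{ij}\bigl(h(A_m\cup j)-h(A_m)\bigr)\Biggr].
\]
The bracket is nonpositive if no processor is at level $m$. Otherwise it is at most $1$, by~\eqref{e:h}. At most $N$ levels are occupied, and therefore $T\,\sE G(t)\le\sE V(x(t))\le Nt$.

Dynkin's formula applies in both cases, because the total rate of events is constant and $0\le\Psi\le V\le T\sum_i\Pi_i(t)$. \qed

\section{Explicit construction of the networks}\label{s:constr}

\subsection{A cascade with three extra links}

Let $N=n+k+1$, where $n\ge2$ and $k\ge0$. We call $1,\ldots,n$ the \emph{workers}, $n+1,\ldots,n+k$ the \emph{relays}, and $N$ the \emph{recorder}. To the cascade $1\to\cdots\to N$ we add the links $1\to N$, $N\to1$ and $n\to1$. The resulting network is strongly connected. Its rates depend on $c\ge1$, on positive numbers $\varepsilon,a,b,\eta$, and on a parameter $\Lambda$ which is chosen last.

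\begin{center}
\begin{tabular}{ll|ll}
\emph{Slow events} & rate & \emph{Fast events} & rate\\ \hline
tick of a worker & $1$ & tick of a relay & $\Lambda/\varepsilon$\\
\emph{report} $N\to1$ & $a$ & tick of the recorder & $\Lambda$\\
\emph{probe} $n\to n+1$ & $b$ & message $j\to j+1$, $j\ne n$ & $c\Lambda$\\
\emph{reset} $n\to1$ & $\eta$ & message $1\to N$ & $c\Lambda$
\end{tabular}
\end{center}

The idea is as follows. Left alone, the workers form a pipeline of speed about $1$. The recorder stays at or just above $x_1$, so its reports do no harm when they are sent. A probe that gets through the relays briefly pulls the recorder down to $x_n$, and this deletes its recent reports. If reports are much more frequent than such probes, worker $1$ leaves a live report behind whenever it ticks. The deletions then keep it within one step of worker $n$, and the speed falls to $1/n$. If probes are much more frequent, the reports are deleted before worker $1$ moves on, and nothing is lost. The rare resets serve only to erase the initial condition.

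Consider the contact process on the path $n+1\to\cdots\to N$, started from $\{n+1\}$. The probability that it ever contains $N$ depends only on $k$ and $s=c\varepsilon$. We denote it by $p_k(s)$. Then $p_0=1$, $p_1(s)=s/(1+s)$, and
\begin{equation}\label{e:p}
\Bigl(\frac s{1+s}\Bigr)^k\le p_k(s)\le s^k .
\end{equation}
The left side is the probability that each relay, when first reached, sends a message before it ticks. The right side is the mean number of chains of successive messages from $n+1$ to $N$ in which no relay ticks between receiving and sending. Put
\[
\rho=b\,p_k(c\varepsilon).
\]

\begin{prop}\label{p:regimes}
Let $M\ge N$ be an integer and let $M^{-7}\le\eta\le M^{-6}$. With all other parameters fixed, the following holds for all sufficiently large $\Lambda$.
\begin{enumerate}
\item[(a)] If $\rho\ge M^6(1+a)$, then $v\ge1-7/M$.
\item[(b)] If $\rho\ge M^{14}$ and $a\ge M^{13}\rho$, then $v\le1/n+8/M^2$.
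\end{enumerate}
\end{prop}

\paragraph{Proof of Theorem~\ref{t:lower}.}
In each item the two networks use the same, sufficiently large, $\Lambda$.

For item 1 take $k=0$, $c=1$, $\eta=M^{-6}$ and $a=M^{27}$. Then (b) applies for $b=M^{14}$, and (a) applies for $b=2M^{33}$. The resulting lower bound on the ratio of the speeds tends to $n=N-1$ as $M\to\infty$.

For item 2 take $k=1$, the same $c,\eta,a$, and $b=4M^{33}$. Then (a) applies for $\varepsilon=1$, and (b) applies for the value $\varepsilon<1$ at which $\rho=M^{14}$. The two networks differ only in the rate $\Lambda/\varepsilon$ of the relay, which is smaller in the first. Here $n=N-2$.

In item 3 put $\ell=\log_cN\ge1$. We may assume $N>60\ell$. Take
\[
M=N,\qquad k=\lceil42\ell\rceil,\qquad\varepsilon=(\sqrt c-1)/c .
\]
Then $n\ge2$, and \eqref{e:p} gives $p_k(c\varepsilon)\ge c^{k/2}p_k(\varepsilon)\ge N^{21}p_k(\varepsilon)$. Let $(\lambda,\beta)$ be the network whose fast messages have rate $\Lambda$, with
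\[
\eta=N^{-7},\qquad a=N^{27},\qquad b=N^{14}/p_k(\varepsilon).
\]
It satisfies (b). In $(\lambda,c\beta)$ the reset rate is at most $N^{-6}$, the report rate is at most $N^{28}$, and $\rho\ge N^{35}$. So this network satisfies (a). The ratio of the speeds is at least
\[
n\,\frac{1-7/N}{1+8/N}\ge n-15\ge N-60\ell . \eqno\square
\]

It remains to prove Proposition~\ref{p:regimes}. We estimate the progress over a fixed interval $[0,L]$, uniformly over all initial states. By translation we may assume $G(0)=0$.

\subsection{Separation of time scales}

Fix an integer $H\ge1$ and write $y_j=x_j\wedge H$. We call a state \emph{calm} if
\[
y_1\ge y_2\ge\cdots\ge y_n\qquad\text{and}\qquad y_j\ge y_1\quad\text{for all }j>n .
\]
In a calm state with $G<H$ we have $x_n=G$. A \emph{round} is a sequence of fast events in which every type of fast event occurs.

\begin{lemma}\label{l:calm}
Fast events preserve calmness. Any $D=(nH+1)NH$ consecutive rounds take any state with $G\ge0$ to a calm state.
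\end{lemma}

\begin{proof}
In a calm state, a fast message between workers either causes no rollback or has stamp at least $H$. Every other fast message has stamp at least $y_1$. By Lemma~\ref{l:basic}, all resulting rollbacks are to levels at least $y_1$. So the state stays calm.

Under fast events the numbers $y_1,\ldots,y_n\in\{0,\ldots,H\}$ do not increase. Hence they remain constant during some $NH$ consecutive rounds. They are then ordered, since the messages between workers leave them unchanged. During these rounds, any deleted message of a worker has stamp above $H$, and any new message $1\to N$ has stamp at least $y_1$. So the workers roll no relay, nor the recorder, back below $y_1$.

It follows that after $H$ of these rounds $x_{n+1}\ge y_1$, and that this persists. From then on the new and the deleted messages of $n+1$ also have stamps at least $y_1$. The argument now applies to $n+2$, and so on up to $N$.
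\end{proof}

Put $\delta=\Lambda^{-1/2}$. We mark some of the slow events, using only the Poisson flows.
\begin{itemize}
\item A report at time $s$ is \emph{marked} if $(s-\delta,s)$ contains a message $1\to N$ after which $N$ does not tick before $s$.
\item The \emph{trace} of a probe at time $s$ is the contact process on $n+1\to\cdots\to N$ started from $\{n+1\}$ at time $s$. The probe is \emph{marked} if its trace contains $N$ at some moment of $[s,s+\delta]$.
\end{itemize}

Let $s_1<\cdots<s_\nu$ be the times of the slow events in $(0,L)$, and put $s_0=0$, $s_{\nu+1}=L$. Let $\Omega$ be the event that
\begin{itemize}
\item for $0\le i\le\nu$, we have $s_{i+1}-s_i>3\delta$, and $(s_i+\delta,s_i+2\delta)$ contains $D$ consecutive rounds;
\item the trace of each probe contains no relay at time $\delta$ after that probe.
\end{itemize}
The rates of the slow events do not depend on $\Lambda$, while $\delta\to0$ and $\Lambda\delta\to\infty$. Therefore $\sP(\Omega)\to1$ as $\Lambda\to\infty$.

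Given slow events more than $3\delta$ apart, the marks depend on disjoint time intervals. They are thus independent, with probabilities tending to $c/(1+c)\ge1/2$ for reports and to $p_k(c\varepsilon)$ for probes. So the ordered sequence of types and marks of the slow events converges in total variation to the sequence produced by independent Poisson flows. In the limit, marked reports have rate at least $a/2$ and marked probes have rate $\rho$. None of this involves the initial state.

On $\Omega$, Lemmas~\ref{l:basic} and~\ref{l:calm} give the following two facts.
\begin{enumerate}
\item[(C)] The state is calm at time $L$ and throughout the interval of length $\delta$ before each slow event.
\item[(P)] If a marked probe occurs when $G<H$, then $x_N=G$ at some moment within time $\delta$ after it.
\end{enumerate}
For (P), note that the probe has stamp $x_n=G$. The value of $G$ cannot change before the next tick of worker $n$, and until then $A_G$ contains the trace of the probe.

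\subsection{Frequent probes: proof of Proposition~\ref{p:regimes}(a)}

Take $L=M^4$ and $H=M^6$. We compare the workers with the following pipeline $z$, started from $0$. Put $z_1=\Pi_1$. For $2\le j\le n$, let $z_j$ increase by $1$ at a tick of $j$ if $z_j<z_{j-1}$. If $s$ is the last unused tick of $j$ up to time $t$, or $0$ if there is none, then $z_j(t)=z_{j-1}(s)+\Pi_j(t)-\Pi_j(s)$. Induction on $j$ and Doob's inequality give
\begin{equation}\label{e:z}
\sE z_n(L)\ge L-2\sum_{j=1}^n\sE\sup_{s\le L}|\Pi_j(s)-s|\ge L-4n\sqrt L\ge L(1-4/M).
\end{equation}

Let $E$ be the event that $\Omega$ holds, that $\Pi_1(L)<H$, that there is no reset in $[0,L]$, and that every tick of worker $1$ in $[0,L]$ is preceded by a marked probe with no report in between. In the limiting flows, a tick at time $s$ violates the last condition with probability at most $a/\rho+e^{-\rho s}$. Hence, for large $\Lambda$,
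\[
\sP(E^c)\le\frac LH+\eta L+\frac{La+1}\rho+o(1)\le\frac4{M^2}.
\]

\begin{lemma}\label{l:fast}
On $E$ we have $x_j\ge z_j$ throughout $[0,L]$, for all $j\le n$.
\end{lemma}

\begin{proof}
The inequalities hold at time $0$ and are preserved by ticks. Suppose that one of them fails, and consider the first individual rollback, primary or secondary, that violates one. Up to that moment $G<H$, because $z_j<H$ and $G$ is nondecreasing.

A worker $j\ge2$ is rolled back only to levels at least $x_{j-1}\ge z_{j-1}\ge z_j$. So the rollback concerns worker $1$. It comes after the first slow event, since until then $z_1=0\le G$. Just before that event $x_n=G$, by (C), so no reset from the initial list is deleted afterwards. There are no new resets. By (C) again, a new report has stamp at least $x_1\wedge H\ge z_1$ when it is sent.

The violation must therefore come from the deletion of a report whose stamp $y$ is less than the current value of $z_1$. We had $y\ge z_1$ when this report was sent. If it belongs to the initial list, the same was true at time $0$, since a deleted message has $y>G\ge0$. So worker $1$ has ticked in the meantime.

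By the definition of $E$, a marked probe occurred before that tick and while the report was live. By (P), still before the tick, there was a moment at which $y\le x_N=G$. By Lemma~\ref{l:basic} the report is then never deleted, which is a contradiction.
\end{proof}

On $E$ the state at time $L$ is calm, so $G(L)\ge x_n(L)\wedge H\ge z_n(L)$. Using $z_n\le\Pi_1$, \eqref{e:z} and the Cauchy--Schwarz inequality, we obtain
\[
\sE G(L)\ge L(1-4/M)-(L+1)\sqrt{\sP(E^c)}\ge L(1-7/M).
\]
This bound is uniform in the initial state. Applying it to successive intervals of length $L$ proves (a).

\subsection{Rare probes: proof of Proposition~\ref{p:regimes}(b)}

Take $L=M^9$ and $H=M^{14}$. Put
\[
Y=\min_{j\le n}x_j,\qquad\Phi=2Y-G .
\]
By Lemma~\ref{l:speed}, $\sE\Phi(t)/t\to v$. So it suffices to show that for large $\Lambda$ and every initial state with $G(0)=0$,
\begin{equation}\label{e:goal}
\sE\bigl(\Phi(L)-\Phi(0)\bigr)\le L\,(1/n+8/M^2).
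\end{equation}
Let $i$ be a worker with $x_i(0)=Y(0)$, and put $W=\Pi_i(L)$. We always have $Y(L)\le Y(0)+W$ and $\Phi(L)-\Phi(0)\le2W$.

Suppose first that $Y(0)\ge4L$. On $\Omega$ we have $G(L)\ge Y(L)\wedge H$, by (C). Hence
\[
\Phi(L)\le\max\{Y(L),\,2Y(L)-H\}\le\Phi(0)+2W-4L .
\]
The left side of~\eqref{e:goal} is then at most $2L-4L\,\sP(\Omega)$, which is negative for large $\Lambda$.

From now on let $Y(0)<4L$. Let $E$ be the event that $\Omega$ holds, that $W<H/2$, and that every tick of worker $1$ in $[0,L]$ has the following two properties. Only events in $[0,L]$ are considered.
\begin{enumerate}
\item[(i)] Among the earlier worker ticks, resets, marked probes and marked reports, the last one, if any, is a marked report.
\item[(ii)] Among the later worker ticks, resets and marked probes, the first one, if any, is a marked probe.
\end{enumerate}
Since $n+\eta\le M\le\rho$, for large $\Lambda$ we have
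\[
\sP(E^c)\le\frac{2L}H+L\Bigl(\frac{n+\eta+\rho}{a/2}+\frac{n+\eta}\rho\Bigr)+o(1)\le\frac9{M^4}.
\]
On $E$ we have $G+2<H$ throughout $[0,L]$. Let $\sigma$ be the time of the first reset.

\begin{lemma}\label{l:slow}
On $E$, just before every worker tick in $(\sigma,L]$,
\begin{equation}\label{e:lock}
x_n+1\ge x_1\ge x_2\ge\cdots\ge x_n .
\end{equation}
\end{lemma}

\begin{proof}
Call a time \emph{exceptional} if it lies between a tick of worker $1$ and the moment $\delta$ after the next marked probe. We show that $x_1\le G+1$ at all other times of $[\sigma,L]$. By (ii), the times just before a worker tick are not exceptional, so this and (C) give~\eqref{e:lock}.

By (C), the first reset makes $x_1=G$. The difference $x_1-G$ can increase only at a tick of worker $1$, and we use induction over these ticks. It is enough to consider a tick at a time $s>\sigma$ just before which $G=m$ and $x_1=m+1$. By (i), there is a marked report at a time $s'\in(\sigma,s)$ such that $(s',s)$ contains no worker tick and no marked probe.

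\emph{This report has stamp $m+1$.} At time $s'-\delta$ we have $x_n=G$, and no worker ticks in $[s'-\delta,s)$. So $x_n=G=m$ and $x_1\ge m+1$ on this interval. By (ii), each earlier tick of worker $1$ is followed by a marked probe before $s$, and hence before $s'-3\delta$. The interval thus contains no exceptional time, and the induction hypothesis gives $x_1=m+1$ on it. The mark of the report now implies $x_N\le m+1$ at time $s'$, and calmness implies $x_N\ge m+1$.

\emph{The report is still live at time $s$.} To delete it, the recorder must enter $A_m$, which evolves as the contact process. At time $s'$ the state is calm, so $A_m$ contains only workers. Worker $1$ stays outside $A_m$ until $s$. The relays and the recorder can therefore enter $A_m$ only through the traces of probes. All probes in $(s',s)$ are unmarked, and on $\Omega$ their traces die out without reaching $N$.

\emph{The tick is undone.} By (ii), no worker ticks between $s$ and the next marked probe, so $x_n=G=m$ still holds at that probe. By (P), the recorder reaches level $m$ within time $\delta$ after it. By then the report has been deleted, and so $x_1\le m+1$. This completes the induction.
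\end{proof}

We now count the progress that~\eqref{e:lock} permits. At time $\sigma$ put $u_1=\cdots=u_n=G(\sigma)$, and place a pointer at worker $1$. When the worker $j$ under the pointer ticks, increase $u_j$ by $1$ and move the pointer to the next worker in cyclic order.

On $E$ we have $x_j\le u_j$ for all $j\le n$ just before each worker tick in $(\sigma,L]$. For the first such tick this follows from $x_1\le G(\sigma)$ and~\eqref{e:lock}. A tick under the pointer preserves the inequalities. If another worker $j\ge2$ ticks, then $u_j=u_{j-1}$, and just before the next worker tick $x_j\le x_{j-1}\le u_j$. If worker $1$ ticks while the pointer is elsewhere, then $u_1=u_n+1$, and just before the next worker tick $x_1\le x_n+1\le u_1$.

Let $J$ be the number of cycles completed by the pointer by time $L$, with $J=0$ if $\sigma>L$. The pointer moves at rate $1$, so $\sE J\le L/n$. On $E$ we have $G(L)=Y(L)$, and therefore
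\[
\Phi(L)-\Phi(0)\le Y(L)-Y(0)\le\Pi_i(\sigma)+J+1 .
\]
The last term allows for the final worker tick. Using the bound $2W$ on $E^c$, we get
\[
\sE\bigl(\Phi(L)-\Phi(0)\bigr)\le\frac1\eta+\frac Ln+1+\frac{6(L+1)}{M^2}\le L\Bigl(\frac1n+\frac8{M^2}\Bigr).
\]
This is~\eqref{e:goal}. Proposition~\ref{p:regimes} and Theorem~\ref{t:lower} are proved.

\section{Case of identical processors}\label{s:ident}

An effect of order $N$ does not require the processors to be different.

\begin{theorem}\label{t:ident}
Let $N\ge6$ be even and let $r<N/2-1$. There is a strongly connected network with $\lambda_1=\cdots=\lambda_N$ whose speed is multiplied by more than $r$ when one message rate is suitably increased.
\end{theorem}

The reason is that two tightly coupled fast processors behave like one slow processor. Given a strongly connected network $(\lambda,\beta)$, attach a \emph{twin} $\bar\imath$ to each processor $i$. Give every processor the rate $K$, keep the old links with their rates, and add the links $i\to\bar\imath$ and $\bar\imath\to i$, each with rate $2K^2/\lambda_i$. Denote the new speed by $v_K$. Theorem~\ref{t:ident} follows by applying the next lemma to the two networks of Theorem~\ref{t:lower}, item~1, with $N/2$ processors.

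\begin{lemma}\label{l:twin}
$v_K\to v(\lambda,\beta)$ as $K\to\infty$.
\end{lemma}

\begin{proof}
Let $d$ be the number of pairs. Call the messages between twins \emph{internal} and the others \emph{external}. Call a pair \emph{level} if its two local times agree. Fix $L$ and an arbitrary initial state with $G=0$. All estimates below are uniform in this state.

First run each pair in isolation from a level position, using its own four flows. It splits at rate $2K$. The ensuing \emph{excursion} lasts until the pair is level again, and ends at the latest with the next message of the lower twin. So the excursions starting in $[0,L]$ have mean total length $O(1/K)$. With probability $1-O(1/K)$ none of them contains three ticks, counting the initial one. An excursion with at most two ticks raises the pair by $1$ if it ends with a tick of the lower twin, and otherwise leaves the pair where it was. Such a rise has probability $K/(2K+2K^2/\lambda_i)$ per excursion. Hence the times of the rises converge in law to independent Poisson flows with rates $\lambda_i$. The ordered sequence of rises and external messages then converges in total variation to the sequence of events of $(\lambda,\beta)$ in $[0,L]$.

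Consider the intervals of length $K^{-3/2}$ just after $0$, just before $L$, and on both sides of each external message. With probability tending to one they are disjoint and contain no ticks, and each consists of $d$ parts in which every internal link is used. Assume this, and return to the full network.

The first interval levels all pairs without changing $G$. Indeed, by Lemma~\ref{l:basic}, its first part levels a pair with the lowest minimum, which then causes no further rollbacks. The second part does the same for a lowest pair among the rest, and so on.

Between external messages, level pairs make the same excursions as in isolation. No external message is deleted during an excursion, because its stamp is at most the level at which the excursion began. All pairs are level when an external message is sent. During the resulting rollbacks $x_{\bar\imath}\ge x_i$, so the twins have no influence on the original processors. The following interval brings each twin down to $x_i$.

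Thus, with probability tending to one, $G(L)$ is the value obtained in the original network from some initial state with $G=0$, with the rises in place of ticks. That state is determined by the first interval, and so is independent of the later flows.

The second moment of $G(L)$ is bounded uniformly in $K$. To see this, bound $G(L)$ by the minimum of a pair that attains $G(0)$, run in isolation from its initial position. This minimum grows only at ticks of the strictly lower twin. The number of excursions is at most one plus a Poisson variable with mean $2KL$. Each of them contributes at most a fresh geometric variable with mean $\lambda_i/(2K)$.

By Lemma~\ref{l:speed}, it follows that $|\sE G(L)-v(\lambda,\beta)L|\le C+o(1)$ as $K\to\infty$, where $C$ depends only on $(\lambda,\beta)$. Applying this to successive intervals gives $\limsup_K|v_K-v(\lambda,\beta)|\le C/L$. Finally let $L\to\infty$.
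\end{proof}

\section{Conclusions and perspectives}\label{s:concl}

\subsection{The size of the anomaly}

Let $R(N)$ be the supremum of $v(\lambda',\beta')/v(\lambda,\beta)$ over pairs of strongly connected networks of $N$ processors with $\lambda'\le\lambda$ and $\beta'\ge\beta$. Monotonicity would mean $R(N)=1$. We have proved that
\[
R(2)=1,\qquad N-1\le R(N)\le N\quad(N\ge3).
\]
A small change of the rates is enough for an effect of this order. For $N\ge120$, take $c=N^{120/N}$ in item~3 of Theorem~\ref{t:lower}. Then raising all message rates by the same fraction, of order $(\log N)/N$, can multiply the speed by at least $N/2$.

\subsection{The cost of secondary rollbacks}

For a strongly connected network, let $v^0$ be the speed of the simpler model that omits secondary rollbacks. That model is monotone, by the argument given for $N=2$, and its local times dominate those of the full model. The proof of~\eqref{e:sand} applies to it as well. Hence
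\[
v\le v^0\le N/T\le Nv .
\]
For the networks in item~1 of Theorem~\ref{t:lower},
\[
v^0(\lambda,\beta)\ge v^0(\lambda,\beta')\ge v(\lambda,\beta')>r\,v(\lambda,\beta).
\]
So the worst factor by which the simpler model overestimates the speed also lies between $N-1$ and $N$.

\subsection{Open questions}

We do not know whether $R(N)=N-1$ for all $N\geq 3$. For identical processors our bounds differ by a factor of about $2$. Finally, the examples use rates of very different sizes, and we have not estimated how large $\Lambda$ must be. It remains open how large the anomaly can be when all nonzero rates lie within a fixed factor of each other.

\appendix
\section{Appendix: existence of the speed}

\begin{lemma}\label{l:speed}
For a strongly connected network there is a constant $v$ such that $x_j(t)/t\to v$ almost surely and in $L^1$, for every $j$. Moreover, there is a constant $C$ such that
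\[
\bigl|\sE(G(t)-G(0))-vt\bigr|\le C
\]
for all $t$ and all initial states.
\end{lemma}

\begin{proof}
Fix a closed walk along the links that visits every processor. Call an integer $s\ge1$ a \emph{renewal} if the only events in $(s-1,s]$ are the messages along this walk, traversed twice in order. Different integers are renewals independently, with the same positive probability.

By Lemma~\ref{l:basic}, at a renewal all local times equal $G$, and none of the messages then live will ever be deleted. So after the first renewal the evolution splits, up to translation, into independent identically distributed cycles. Their law does not depend on the initial state. Within a cycle, each $x_j$ exceeds its value at the start of the cycle by an amount between $0$ and the number of ticks in that cycle. This number has a finite mean.

The renewal reward theorem gives almost sure convergence, with $v$ equal to the mean gain in a cycle divided by its mean length. The bounds $G(0)\le x_j(t)\le x_j(0)+\Pi_j(t)$ give convergence in $L^1$. For the last statement, apply Wald's identity to the cycles between the first renewal and the first renewal after $t$. From any fixed time, both the mean wait for the next renewal and the mean number of ticks during that wait are bounded by a constant. Since $G$ increases only at ticks, and by at most $1$, the boundary terms are bounded.
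\end{proof}

\end{document}
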